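\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\lexp}{\textbf{LExp}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Vio}{\mathrm{Vio}}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Web Links Selection with Multi-level Feedback:\\
A Short Proof of the Regret and Violation Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A website that displays $L$ out of $K$ links wants to earn revenue while keeping
its total click-through rate above a threshold. Cai, Chen, Huang and Lui cast
this task as a constrained bandit problem. They showed that, over $T$ rounds,
their algorithm \lexp{} has regret $O(LK\ln(K)T^{2/3})$ and violation
$O(L^{1/2}K^{1/2}T^{5/6})$. We give a short, self-contained proof of this
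theorem, for the same algorithm with the same parameters. The main observation
is that the uniform exploration in \lexp{} pays for the curvature of the
exponential update, arm by arm and on every sample path. The variance of the
importance-weighted estimates therefore never enters the analysis, and both
bounds can be read off from one telescoping sum.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A homepage has room for only a few links, and each displayed link returns
feedback at two levels: whether users click it, and how much revenue follows a
click. The most profitable links need not be the most attractive ones. An
operator may thus wish to maximize revenue subject to a lower bound on the total
click-through rate (CTR), while learning about a link only by displaying it.

Cai, Chen, Huang and Lui~\cite{cai2017} designed \lexp{} for this problem. It
runs exponential weights on the revenue plus $\lambda_t$ times the CTR, where
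the Lagrange multiplier $\lambda_t$ grows when clicks fall short. Their main
theorem states that its regret and its constraint violation are both
\emph{sub-linear}.

Their proof expands the exponential update to second order and bounds the second
moments of the reward estimates, which leaves an error proportional to
$\sum_t\lambda_t^2$. It then proves a gradient-descent regret bound for an
auxiliary sequence of convex functions of the multiplier. The quadratic part of
these functions cancels the error, under a side condition on the parameters.
Finally, an optimization over a comparison multiplier extracts the violation.

None of these steps is needed. The step size of \lexp{} is such that one round's
scaled reward never exceeds the exploration probability of an arm. Together with
$1-z\le e^{-z}$, this gives a purely \emph{linear} bound on the movement of the
weights, so there is no error to cancel. It remains to square the multiplier
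update and add.

\noindent
{\bf Contributions:} (i)~We prove a one-round inequality for the weights of
\lexp{} that has no second-order term. (ii)~We deduce Theorem~1
of~\cite{cai2017} from it, with explicit constants and without using the side
condition (Sec.~\ref{sec:alg}). (iii)~The proof covers the stronger reading of
both performance measures, in which the maximum in the regret and the positive
part in the violation stand inside the expectation (Sec.~\ref{sec:model}). The
ideas that we borrow are credited in Sec.~\ref{sec:related}.

\section{Model}
\label{sec:model}
This section recalls the bandit formulation of~\cite{cai2017} and then its two
performance measures.

There are $K\ge2$ arms, one for each link, and $L$ of them are played per round,
where $1\le L\le K$. In round $t=1,\dots,T$, arm $i$ has a \emph{$1$st level
reward} $a_i^t\in[0,1]$, a \emph{$2$nd level reward} $b_i^t\in[0,1]$ and a
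\emph{compound reward} $g_i^t=a_i^tb_i^t$. Bold letters denote the corresponding
vectors. The $\bm a_t$ are i.i.d.\ with unknown mean $\bm a$.\footnote{The word
used in~\cite{cai2017} is ``stationary'', and the proof there uses that
$\bm a_t$ has mean $\bm a$ given the past. Stationarity alone would not do. Take
$K=2$, $L=1$, $h=\frac12$ and $\bm a_t=(\xi,0)$ for a single fair bit $\xi$. If
$\xi=0$, the weights of \lexp{} never move, so its violation is at least $T/8$.}
The sequence $(\bm b_t)$ is arbitrary and may be non-stationary. It is
independent of $(\bm a_t)$ and of the algorithm's coins, so we condition on it
and treat it as fixed. Remark~1 below weakens these assumptions.

Let $\mathcal X=\{\bm x\in[0,1]^K:\sum_ix_i=L\}$. In round $t$, the algorithm
computes $\bm x_t\in\mathcal X$ from its past observations and applies dependent
rounding~\cite{gandhi2006} with fresh coins. This returns a set $\mathcal I_t$
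of exactly $L$ arms that contains each arm $i$ with probability $x_i^t$; we use
no other property of the rounding. The algorithm then observes $a_i^t$ and
$b_i^t$ for $i\in\mathcal I_t$.

Given a threshold $h>0$, the feasible set
$\mathcal S=\{\bm u\in\mathcal X:\bm a\tp\bm u\ge h\}$ is assumed to be
nonempty, so $h\le L$. With $[s]_+=\max(s,0)$, the \emph{regret} and the
\emph{violation} are
\begin{align*}
\Reg(T)&=\Ex\Big[\max_{\bm u\in\mathcal S}
  \sum\nolimits_{t=1}^T\bm g_t\tp(\bm u-\bm x_t)\Big],\\
\Vio(T)&=\Ex\Big[\big[\sum\nolimits_{t=1}^T(h-\bm a\tp\bm x_t)\big]_+\Big].
\end{align*}
Moving the maximum or the positive part outside the expectation can only
decrease these quantities.

\section{Algorithm \& Analysis}
\label{sec:alg}
We first restate \lexp{} and record two properties of its selection vector. We
then state and prove the theorem.

\subsection{Constrained Bandit Algorithm}

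\begin{algorithm}[t]
\caption{\lexp{}$(\gamma,\delta)$ of Cai et al.~\cite{cai2017}}
\label{alg:lexp}
\begin{algorithmic}[1]
\Statex \textbf{Init:} $\bm\eta^1=\bm 1$, $\lambda_1=0$,
  $\beta=\frac{1/L-\gamma/K}{1-\gamma}$,
  $\zeta=\frac{\gamma\delta L}{(\delta+L)K}$
\For{$t=1,\dots,T$}
  \State $\mathcal A_t=\emptyset$, $\tilde{\bm\eta}^t=\bm\eta^t$
  \If{$\max_i\eta_i^t\ge\beta\sum_i\eta_i^t$}
    \State choose $\alpha_t>0$ with
      $\alpha_t=\beta\sum_i\min(\eta_i^t,\alpha_t)$
    \State $\mathcal A_t=\{i:\eta_i^t\ge\alpha_t\}$;
      $\tilde\eta_i^t=\alpha_t$ for $i\in\mathcal A_t$
  \EndIf
  \State \label{line:x}$x_i^t=L\big[(1-\gamma)\tilde\eta_i^t/
      \sum_j\tilde\eta_j^t+\gamma/K\big]$ for all $i$
  \State draw $\mathcal I_t$ from $\bm x_t$ by dependent rounding
  \State $(\hat a_i^t,\hat g_i^t)=(a_i^t,g_i^t)/x_i^t$ if $i\in\mathcal I_t$,
      else $(0,0)$
  \State $\eta_i^{t+1}=\eta_i^t\exp[\zeta(\hat g_i^t+\lambda_t\hat a_i^t)]$
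      if $i\notin\mathcal A_t$, else $\eta_i^t$
  \State \label{line:lambda}$\lambda_{t+1}=\big[(1-\delta\zeta)\lambda_t
      -\zeta\big(\frac{\hat{\bm a}_t\tp\bm x_t}{1-\gamma}-h\big)\big]_+$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:lexp} caps the largest weights at $\alpha_t$, so that no
selection probability exceeds $1$. The cap exists by continuity: the ratio
$\alpha/\sum_i\min(\eta_i^t,\alpha)$ equals $1/K\le\beta$ at the smallest
weight and, when the test succeeds, is at least $\beta$ at the largest.

Write $p_i^t=\eta_i^t/\sum_j\eta_j^t$. By the choice of $\beta$, and because
capping cannot increase the total weight, line~\ref{line:x} gives
\begin{equation}
\label{eq:cap}
\begin{aligned}
x_i^t&=1 &&\text{if } i\in\mathcal A_t,\\
x_i^t&\ge(1-\gamma)Lp_i^t+\gamma L/K &&\text{if } i\notin\mathcal A_t.
\end{aligned}
\end{equation}
Conditionally on the rounds before $t$, both $\bm x_t$ and $\lambda_t$ are
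fixed, $\hat{\bm a}_t$ has mean $\bm a$, and $\hat{\bm g}_t$ has the same mean
as $\bm g_t$.

\subsection{Regret and Violation Analysis}

\begin{theorem}
\label{thm:main}
Let $0<\gamma\le\frac12$, $0<\delta\le1$ and
$\zeta=\frac{\gamma\delta L}{(\delta+L)K}$, and put
$\Lambda=\sqrt{2L\ln K+6\zeta LT}$. Then Algorithm~\ref{alg:lexp} satisfies
\begin{align}
\Reg(T)&\le (L\ln K)/\zeta+4\gamma LT+K\sqrt T,\label{eq:reg}\\
\Vio(T)&\le (1/\zeta+\delta T)\Lambda+2\gamma LT+L\sqrt T.\label{eq:vio}
\end{align}
In particular, if $\gamma=\Theta(T^{-1/3})$ and $\delta=\Theta(T^{-1/3})$, then
as $T\to\infty$,
\[
\Reg(T)\le O(LK\ln(K)T^{\frac23}),\quad
\Vio(T)\le O(L^{\frac12}K^{\frac12}T^{\frac56}).
\]
\end{theorem}

The last assertion is Theorem~1 of~\cite{cai2017}. Under its tuning,
$\gamma\le\frac12$ and $\delta\le1$ hold automatically for large $T$.

\begin{proof}
Fix $\bm u\in\mathcal S$, and define
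\[
\bm y_t=\frac{\bm x_t}{1-\gamma},\qquad
H_t=\sum\nolimits_{i}u_i\ln\frac1{p_i^t}\ \ge 0 .
\]
Both $\bm g_t\tp\bm y_t$ and
$\hat{\bm a}_t\tp\bm y_t=\sum_{i\in\mathcal I_t}a_i^t/(1-\gamma)$ lie in
$[0,2L]$. Also $\zeta\le\gamma\delta/K$, so $\zeta L\le\gamma$ and
$\delta\zeta\le1$.

\emph{The multiplier.} Line~\ref{line:lambda} reads
\[
\lambda_{t+1}=[\lambda_t+\zeta d_t]_+,\qquad
d_t=(h-\delta\lambda_t)-\hat{\bm a}_t\tp\bm y_t .
\]
Since $\lambda_{t+1}\le(1-\delta\zeta)\lambda_t+\zeta h$, induction gives
$0\le\lambda_t\le h/\delta$. Hence $|d_t|\le2L$, and squaring the update yields
\begin{equation}
\label{eq:dual}
\tfrac12\lambda_{t+1}^2-\tfrac12\lambda_t^2
\le\zeta\lambda_t(h-\hat{\bm a}_t\tp\bm y_t)+2\zeta\gamma L .
\end{equation}

\emph{The weights.} Let $z_i=\zeta(\hat g_i^t+\lambda_t\hat a_i^t)\ge0$. By the
choice of $\zeta$,
\[
x_i^tz_i\le\zeta(1+L/\delta)=\gamma L/K,
\]
which is exactly the exploration term in~\eqref{eq:cap}. For
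$i\notin\mathcal A_t$ it follows that $Lp_i^t\le y_i^t(1-z_i)$. Multiplying by
$e^{z_i}-1\ge0$ and using $(1-z)e^z\le1$, we get
\begin{equation}
\label{eq:key}
Lp_i^t(e^{z_i}-1)\le y_i^t(1-z_i)(e^{z_i}-1)\le y_i^tz_i .
\end{equation}
Since $\sum_iu_i=L$ and $\ln(1+s)\le s$, this gives
\begin{align}
H_{t+1}-H_t
&=L\ln\Big(1+\sum_{i\notin\mathcal A_t}p_i^t(e^{z_i}-1)\Big)
  -\sum_{i\notin\mathcal A_t}u_iz_i\nonumber\\
&\le\sum\nolimits_{i\notin\mathcal A_t}(y_i^t-u_i)z_i\nonumber\\
&\le\zeta(\hat{\bm g}_t+\lambda_t\hat{\bm a}_t)\tp(\bm y_t-\bm u),
\label{eq:primal}
\end{align}
where the last step adds the capped arms, for which $y_i^t\ge1\ge u_i$.

\emph{The sum.} Add \eqref{eq:dual} and \eqref{eq:primal}. The terms
$\zeta\lambda_t\hat{\bm a}_t\tp\bm y_t$ cancel. On the right, the multiplier
survives only in $\zeta\lambda_t(h-\hat{\bm a}_t\tp\bm u)$, whose conditional
mean is $\zeta\lambda_t(h-\bm a\tp\bm u)\le0$. Take expectations and sum over
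$t\le n$. As $H_1=L\ln K$, $\lambda_1=0$ and $H_{n+1}\ge0$, every $n\le T$
satisfies
\begin{equation}
\label{eq:master}
\tfrac12\Ex\lambda_{n+1}^2\le L\ln K+2\zeta\gamma LT
+\zeta\,\Ex\sum_{t=1}^n\bm g_t\tp(\bm y_t-\bm u).
\end{equation}

\emph{Regret.} The left side of \eqref{eq:master} is nonnegative, and
$\bm g_t\tp(\bm y_t-\bm x_t)=\gamma\bm g_t\tp\bm y_t\le2\gamma L$. So for every
$\bm u\in\mathcal S$,
\begin{equation}
\label{eq:fixed}
\Ex\sum\nolimits_{t=1}^T\bm g_t\tp(\bm u-\bm x_t)\le(L\ln K)/\zeta+4\gamma LT .
\end{equation}
Uniformly in $\bm u$, the sum $\sum_t\bm g_t\tp\bm u$ exceeds its mean by at
most $\sum_i|\sum_t(a_i^t-a_i)b_i^t|$. Each inner sum has second moment at most
$T$. Taking the maximum inside the expectation thus costs at most $K\sqrt T$,
which proves~\eqref{eq:reg}.

\emph{Violation.} Each summand in \eqref{eq:master} is at most $2L$. Hence
$\Ex\lambda_t^2\le\Lambda^2$, and so $\Ex\lambda_t\le\Lambda$, for all
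$t\le T+1$. Now sum the identity
$h-\hat{\bm a}_t\tp\bm x_t=d_t+\delta\lambda_t+\gamma\hat{\bm a}_t\tp\bm y_t$,
using $\zeta d_t\le\lambda_{t+1}-\lambda_t$:
\[
\sum_{t=1}^T(h-\bm a\tp\bm x_t)
\le\frac{\lambda_{T+1}}{\zeta}+\delta\sum_{t=1}^T\lambda_t+2\gamma LT+|M| .
\]
Here $M=\sum_t(\hat{\bm a}_t-\bm a)\tp\bm x_t$ is a sum of martingale
differences bounded by $L$, so $\Ex M^2\le L^2T$. The right side is nonnegative
and therefore also bounds the positive part of the left side. Taking
expectations proves~\eqref{eq:vio}.

\emph{Rates.} If $\gamma,\delta=\Theta(T^{-1/3})$, then both $1/\zeta$ and
$1/\zeta+\delta T$ are $\Theta(KT^{2/3})$. Thus \eqref{eq:reg} is
$O(LK\ln(K)T^{2/3})$, and \eqref{eq:vio} is
\begin{equation}
\label{eq:two}
O\big(\sqrt{LK}\,T^{5/6}+K\sqrt{L\ln K}\,T^{2/3}\big).
\end{equation}
The first term dominates once $T\ge(K\ln K)^3$.
\end{proof}

The following remarks compare the scope of the result with that
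of~\cite{cai2017}. The proof does not depend on them.

\noindent
{\bf $\bullet$ Remark 1} (weaker assumptions):
Independence was needed only to pass from \eqref{eq:fixed} to \eqref{eq:reg}.
The bounds \eqref{eq:vio} and \eqref{eq:fixed} hold whenever $\bm a_t$ has
conditional mean $\bm a$ given the past and the rounding uses fresh coins. The
vector $\bm b_t$ may then depend on the past and on $\bm a_t$. The form
\eqref{eq:fixed}, with the comparator fixed before expectations are taken, is
the one that the argument of~\cite{cai2017} treats.

\noindent
{\bf $\bullet$ Remark 2} (the logarithm):
The intermediate estimates of~\cite{cai2017} have $\ln(K/L)$ in place of
$\ln K$. The same replacement can be made in \eqref{eq:reg}, \eqref{eq:vio} and
\eqref{eq:two}, since Jensen's inequality gives
$H_t\ge-L\ln(\sum_iu_ip_i^t/L)\ge L\ln L$.

\noindent
{\bf $\bullet$ Remark 3} (large $T$):
The proof in~\cite{cai2017} also discards a lower-order term like the second one
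in~\eqref{eq:two}. No proof can avoid some requirement that $T$ be large
relative to $K$. For an integer $m\ge4$, take $T=m^3$, $\gamma=\delta=1/m$,
$h=L=m^2$, $K=4L$ and $\bm b_t=\bm 0$, and let $\bm a_t$ be the indicator of $L$
fixed arms. Then $\zeta\le1/(4m^4)$ and $\lambda_t\le\zeta LT\le m/4$. While all
weights lie in $[1,2]$, no arm is capped, every $x_i^t$ lies in
$[\frac18,\frac12]$, and each $\ln\eta_i^t$ grows by at most
$8\zeta\lambda_t\le1/(2T)$ per round. So the weights never leave $[1,2]$, and
$\Vio(T)\ge LT/2=m^5/2$, whereas $\sqrt{LK}\,T^{5/6}=2m^{9/2}$.

\section{Related Work}
\label{sec:related}
The model, the algorithm and the rates are due to Cai et al.~\cite{cai2017}.
Their proof joins the analysis of \textsc{Exp3}~\cite{auer2002} and its
multiple-play version \textsc{Exp3.M}~\cite{uchiya2010} to the primal-dual
argument of Mahdavi, Yang and Jin~\cite{mahdavi2012}. From these works we keep
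the logarithmic potential, the treatment of capped arms, the bound
$\lambda_t\le h/\delta$, and the use of bounded rewards to control the
violation. Our proof differs in that it has no second-order expansion, no
regret bound for the multiplier and no comparison multiplier.

Another approach to long-term constraints is the drift-plus-penalty
method~\cite{neely2010}, applied to stochastic constraints
in~\cite{yu2017,wei2019}. Squaring the multiplier update, and telescoping it to
bound the violation, are standard steps of that method. Sinha and
Vaze~\cite{sinha2024} obtain both guarantees from one drift inequality without
strict feasibility, and Yu, Lee and Lee~\cite{yu2026} do so for stochastic
constraints. These two analyses concern other algorithms, with full information.
Both must control an accumulated sum of squared multipliers, and
\cite{yu2026} designs a regularizer to offset it. Here \eqref{eq:key} prevents
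that sum from arising, and the damping $\delta$ serves only to keep $\lambda_t$
bounded.

Inequality \eqref{eq:key} has relatives in the unconstrained, single-play
literature. That uniform exploration can offset the second-order term of
\textsc{Exp3} is an idea we recall from Audibert's treatment of the reward-based
algorithm~\cite[App.~F]{audibert2010}. Rational bounds on the logarithm or the
exponential appear in Neu's analysis of implicit exploration~\cite{neu2015} and
in a refined bound for loss-based \textsc{Exp3}~\cite{zhang2026}; both analyses
retain a second-order term. What we add is the arm-by-arm form
\eqref{eq:key}, and the observation that the step size of \lexp{} makes it valid
for every value that the multiplier can take.

Finally, other algorithms attain better rates in related models.
\textsc{Con-UCB}~\cite{chen2018} has regret and violation $O(\sqrt{T\ln T})$
for links selection when the $2$nd level rewards are also i.i.d. That result
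does not cover non-stationary revenues, and it does not concern \lexp{}.

\section{Conclusion}
\label{sec:conclusion}
We have reproved the regret and violation bounds of \lexp{} without changing the
algorithm or its tuning. The exploration term makes the bound on the weights
linear, and adding the squared multiplier update gives the single
inequality~\eqref{eq:master}. Dropping its left side bounds the regret, and
estimating its right side trivially bounds the multiplier and hence the
violation.

\end{document}
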